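\documentclass[sigplan,10pt,nonacm]{acmart}

\usepackage{booktabs}
\usepackage{mathpartir}
\usepackage{stmaryrd}

\newcommand{\kw}[1]{\mathsf{#1}}
\newcommand{\ert}{\mathsf{ert}}
\newcommand{\lfp}{\operatorname{\mathsf{lfp}}}
\newcommand{\Decl}{\mathcal{D}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\Exps}{\mathbb{T}}
\newcommand{\rul}[1]{\textsc{#1}}
\newcommand{\Rule}[3]{\inferrule[(#1)]{#2}{#3}}
\newcommand{\triple}[3]{\{#1\}\,#2\,\{#3\}}
\newcommand{\pcase}[1]{\par\smallskip\noindent\emph{#1.}\ }

\begin{document}

\title[Bounded Shortfalls]{Bounded Shortfalls: A Short Soundness Proof for the Expected Potential Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the soundness theorem of Ngo,
Carbonneaux, and Hoffmann: under valid procedure specifications, every
derivation in their system yields an upper bound on the expected cost
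transformer. The setting is the original one, with non-negative costs,
sampling from finite distributions, non-determinism, loops, and
recursive procedures over global variables. The proof interprets a
specification as an explicit transformer, which charges the initial
potential plus the largest amount by which the final potential falls
short of the cost of the continuation. One induction on derivations
shows that these transformers form a pre-fixed point of the procedure
declarations, and the theorem follows. Continuity, unrolling of loops,
inlining of procedures, and the lemma on propagation of constants all
become unnecessary. The only imported result is the Knaster--Tarski
theorem.
\end{abstract}

\keywords{probabilistic programming, resource bound analysis, soundness, recursion}

\maketitle

\section{Introduction}
\label{sec:intro}

The expected potential method of Ngo, Carbonneaux, and
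Hoffmann~\cite{NCH} carries automatic amortized resource analysis
(AARA)~\cite{HJ,CHS} over to probabilistic programs. It uses linear
programming to derive triples $\triple{\Gamma;Q}{c}{\Gamma';Q'}$.
Such a triple claims that the potential described by $Q$ covers, on
average, the cost of $c$ together with the potential described by $Q'$
in the final state. The main theorem of~\cite{NCH} justifies this claim
with respect to the expected cost transformer
$\ert$~\cite{KKMO,OKKM}.

The difficulty of that theorem lies in recursion. Consider a procedure
$P$ with the body
\begin{equation}
\label{eq:example}
\kw{tick}(1);\ \bigl(\kw{skip} \oplus_{2/3} (\kw{call}\,P;\ \kw{call}\,P)\bigr).
\end{equation}
It pays one unit and then, with probability $\frac13$, calls itself
twice. The analysis finds that an initial potential of $3$ and a final
potential of $0$ suffice. However, the first recursive call has to
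leave $3$ units for the second. The derivation therefore uses the
specification with a constant, or \emph{frame}, added on both sides,
although the body is only checked without a frame.

The original proof bridges this gap with the law
$\ert[c,\Decl](f+k) \sqsubseteq \ert[c,\Decl](f)+k$, known as
propagation of constants. To establish and apply the law, it describes
loops and calls as limits of finite approximations and proves that
$\ert$ is continuous. Besides the main induction, this takes four
inductions on commands and three on natural
numbers~\cite[Appendices~C--E]{NCH}. Later proofs for related systems
use martingales, laws of transformers on $\omega$-cpos, or models of
separation logic (see Section~\ref{sec:related}).

In this article, we show that the gap closes if a triple is read as a
bound for \emph{every} continuation cost $f$. With $\Phi_Q$ denoting
the potential described by $Q$, we prove for all $\sigma\models\Gamma$
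that
\[
\ert[c,\Decl](f)(\sigma) \le \Phi_Q(\sigma) +
\sup_{\tau \models \Gamma'} \max\bigl(0, f(\tau) - \Phi_{Q'}(\tau)\bigr).
\]
We call the last term the \emph{shortfall}. The right-hand side is
itself a transformer, it accounts for all frames at once, and it can
stand in for a procedure. Recursion can then be treated in the same way
as a loop, by exhibiting a pre-fixed point. The construction is an
additive version of the specification statement of refinement
calculi~\cite{Morgan,Hoang}, and building frames into the meaning of a
triple is an idea from separation logic~\cite{BTY,BY}.

Our contributions are the following.
\begin{itemize}
\item We turn any valid specification context into an explicit
  pre-fixed point of the procedure declarations.
\item We obtain the full soundness theorem of~\cite{NCH}, including
  mutual recursion and multiple specifications per procedure, from one
  induction on derivations. The only property of $\ert$ that we use is
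  monotonicity, which is already needed to define it.
\end{itemize}
Sections~\ref{sec:programs} and~\ref{sec:system} recall the
definitions, and Section~\ref{sec:overview} explains the idea. The
proof is in Section~\ref{sec:soundness}.

\section{Probabilistic programs}
\label{sec:programs}

In this section, we fix notation and recall the language
of~\cite{NCH} and its cost transformer.

\subsection{Basic notions}

\paragraph{Fixed points.}
By the Knaster--Tarski theorem~\cite{Tarski}, a monotone map $F$ on a
complete lattice has a least fixed point $\lfp F$, and
\begin{equation}
\label{eq:park}
F(y) \sqsubseteq y \quad\Longrightarrow\quad \lfp F \sqsubseteq y.
\end{equation}
Such a $y$ is a \emph{pre-fixed point}, and \eqref{eq:park} is also
known as Park induction~\cite{Park}. Taking $y = \lfp G$ shows that
$\lfp F \sqsubseteq \lfp G$ for monotone maps $F \sqsubseteq G$.

\paragraph{Expectations.}
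A state $\sigma\in\Sigma$ assigns integers to variables. An
\emph{expectation} is an element of $\Exps = (\Sigma \to [0,\infty])$,
a \emph{transformer} is a monotone map $\Exps\to\Exps$, and an
\emph{environment} assigns a transformer to each procedure identifier.
Each of the three forms a complete lattice under the pointwise order
$\sqsubseteq$. Arithmetic is pointwise with $0\cdot\infty = 0$, and
numbers stand for constant expectations.

We write $[e]$ for the indicator of the states in which the expression
$e$ is true (non-zero). The state $\sigma[e/x]$ is $\sigma$ with $x$
set to the value of $e$ in $\sigma$, and
$f[e/x](\sigma) = f(\sigma[e/x])$.

\subsection{Syntax and expected cost transformer}

\begin{table}[t]
\small
\begin{tabular}{@{}ll@{}}
\toprule
$c$ & $\ert[c]_X(f)$ \\
\midrule
$\kw{skip}$ & $f$ \\
$\kw{tick}(q)$ & $q+f$ \\
$\kw{abort}$ & $0$ \\
$\kw{assert}\ e$ & $[e]\cdot f$ \\
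$x = e$ & $f[e/x]$ \\
$x = e\ \kw{bop}\ R$ & $\sum_v \mu_R(v)\cdot f[(e\ \kw{bop}\ v)/x]$ \\
$\kw{if}\ e\ c_1\ \kw{else}\ c_2$ & $[e]\cdot\ert[c_1]_X(f) + [\neg e]\cdot\ert[c_2]_X(f)$ \\
$\kw{if}\ {\star}\ c_1\ \kw{else}\ c_2$ & $\max\{\ert[c_1]_X(f), \ert[c_2]_X(f)\}$ \\
$c_1\oplus_p c_2$ & $p\cdot\ert[c_1]_X(f) + (1-p)\cdot\ert[c_2]_X(f)$ \\
$c_1;c_2$ & $\ert[c_1]_X(\ert[c_2]_X(f))$ \\
$\kw{while}\ e\ c_1$ & $\lfp Y.\ [e]\cdot\ert[c_1]_X(Y) + [\neg e]\cdot f$ \\
$\kw{call}\ P$ & $X(P)(f)$ \\
\bottomrule
\end{tabular}
\caption{Commands and their expected cost in an environment $X$.}
\label{tab:ert}
\end{table}

The left column of Table~\ref{tab:ert} lists the commands. Here
$q\in\mathbb{Q}_{\ge0}$ is a cost, $p$ is a probability, $\kw{bop}$ is
a binary operator, $R$ is an integer random variable with distribution
$\mu_R$, and $\star$ marks a non-deterministic choice. A
\emph{declaration} $\Decl$ gives the body $\Decl(P)$ of each procedure
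$P$.

The right column defines $\ert[c]_X(f)$, the expected cost of $c$ and a
continuation of cost $f$ when calls are interpreted by the environment
$X$. By induction on $c$, it is well defined and monotone in both $X$
and $f$: the clauses use only sums with non-negative weights, maxima,
substitution, application of monotone maps, and $\lfp$, and each of
these preserves the order. Hence the map
\[
F_\Decl(X) := \bigl(P \mapsto \ert[\Decl(P)]_X\bigr)
\]
on environments is monotone, and the expected cost transformer is
\[
\ert[c,\Decl] := \ert[c]_{X_\Decl}
\qquad\text{where}\qquad X_\Decl := \lfp F_\Decl .
\]
This is the definition in~\cite[Appendix~B]{NCH}. The fixed point is
written there for a single procedure. For several procedures we take it
simultaneously, as in~\cite[Section~7]{OKKM}.

\section{Specifications as transformers}
\label{sec:overview}

We use the procedure~\eqref{eq:example} to show where a direct
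argument fails and how the shortfall repairs it.

\subsection{A direct attempt}

In the derivation for~\eqref{eq:example}, the tick lowers the potential
from $3$ to $2 = \frac23\cdot0 + \frac13\cdot6$. The first call takes
it from $6$ to $3$, and the second from $3$ to $0$. One would like to
argue that the body meets the specification whenever the calls do, that
is, that $X(P)(0)\sqsubseteq 3$ implies
$\ert[\Decl(P)]_X(0)\sqsubseteq 3$. This is false. Let $X(P)(f)$ be
$3$ if $f=0$ and $\infty$ otherwise. Then
\[
\ert[\Decl(P)]_X(0) = 1 + \tfrac13\cdot X(P)(3) = \infty .
\]
The hypothesis says nothing about a continuation that costs more than
the final potential.

\subsection{Charging for the shortfall}

Instead of charging $\infty$ for such a continuation, we charge the
largest amount that is missing. In the example the final potential is
$0$, so we set $X(P)(f) = 3 + \sup f$. For every $f$ we now have
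\[
\ert[\Decl(P)]_X(f) = 1 + \tfrac23 f + \tfrac13(6+\sup f)
\sqsubseteq 3 + \sup f .
\]
Thus $X$ is a pre-fixed point of $F_\Decl$, and \eqref{eq:park} gives
$\ert[\kw{call}\,P,\Decl](0)\sqsubseteq 3$.
Section~\ref{sec:soundness} performs this calculation for an arbitrary
derivation.

\subsection{Limitations}

Our scope is that of the original theorem. In particular, we do not
treat negative costs, continuous distributions, or local variables.
The theorem bounds the cost of the ticks, so it does not imply
termination of a program that can diverge for free.

\section{Derivation system}
\label{sec:system}

This section restates the system of~\cite[Section~4]{NCH}.

\subsection{Potential functions}

Fix base functions $b_1,\dots,b_N:\Sigma\to\mathbb{Q}$, one of which is
the constant $1$. An \emph{annotation} $Q\in\mathbb{Q}^N$ describes the
potential $\Phi_Q=\sum_i q_i b_i$, which is linear in $Q$. For a
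rational $r$, the annotation $Q+r$ adds $r$ to the coefficient of $1$,
so that $\Phi_{Q+r}=\Phi_Q+r$.

\subsection{Judgements}

A \emph{condition} $A=(\Gamma;Q)$ consists of a set of states $\Gamma$
and an annotation $Q$. We write $\sigma\models\Gamma$ for membership
and $\Gamma\models\Gamma'$ for inclusion. The set $\Gamma\wedge e$
contains the states of $\Gamma$ in which $e$ is true, and
$\Gamma[e/x]=\{\sigma\mid\sigma[e/x]\models\Gamma\}$.

A \emph{specification context} $\Delta$ is a set of entries
$P:(A,A')$, with any number of entries per procedure. The judgement
$\Delta\vdash\triple{A}{c}{A'}$ derives a triple from these
assumptions. The judgement $\vdash\Delta$ says that $\Delta$ is
\emph{valid} for the declaration $\Decl$. The judgement
$Q\succeq_\Gamma Q'$ compares two annotations on $\Gamma$.

\subsection{Inference rules}

\begin{figure*}[t]
\small
\begin{mathpar}
\Rule{Q:Skip}{ }{\vdash\triple{\Gamma;Q}{\kw{skip}}{\Gamma;Q}}
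\and
\Rule{Q:Tick}{ }{\vdash\triple{\Gamma;Q}{\kw{tick}(q)}{\Gamma;Q-q}}
\and
\Rule{Q:Abort}{ }{\vdash\triple{\Gamma;0}{\kw{abort}}{A'}}
\and
\Rule{Q:Assert}{ }{\vdash\triple{\Gamma;Q}{\kw{assert}\ e}{\Gamma\wedge e;Q}}
\and
\Rule{Q:Assign}
{{\textstyle\forall j\in J.\ b_j[e/x]=\sum_i m_{ij}b_i} \\\\
 \forall j\notin J.\ q'_j=0\wedge\forall i.\ m_{ij}=0 \\
 Q=(m_{ij})\,Q'}
{\vdash\triple{\Gamma'[e/x];Q}{x=e}{\Gamma';Q'}}
\and
\Rule{Q:Sample}
{\Gamma\models R\in[a,b] \\
 {\textstyle Q=\sum_{v\in[a,b]}\mu_R(v)\cdot Q_v} \\\\
 \forall v\in[a,b].\ \vdash\triple{\Gamma;Q_v}{x=e\ \kw{bop}\ v}{A'}}
{\vdash\triple{\Gamma;Q}{x=e\ \kw{bop}\ R}{A'}}
\and
\Rule{Q:If}
{\vdash\triple{\Gamma\wedge e;Q}{c_1}{A'} \\\\
 \vdash\triple{\Gamma\wedge\neg e;Q}{c_2}{A'}}
{\vdash\triple{\Gamma;Q}{\kw{if}\ e\ c_1\ \kw{else}\ c_2}{A'}}
\and
\Rule{Q:NonDet}
{\vdash\triple{A}{c_1}{A'} \\\\ \vdash\triple{A}{c_2}{A'}}
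{\vdash\triple{A}{\kw{if}\ {\star}\ c_1\ \kw{else}\ c_2}{A'}}
\and
\Rule{Q:PIf}
{Q=p\cdot Q_1+(1-p)\cdot Q_2 \\\\
 \vdash\triple{\Gamma;Q_1}{c_1}{A'} \\
 \vdash\triple{\Gamma;Q_2}{c_2}{A'}}
{\vdash\triple{\Gamma;Q}{c_1\oplus_p c_2}{A'}}
\and
\Rule{Q:Seq}
{\vdash\triple{A}{c_1}{A''} \\ \vdash\triple{A''}{c_2}{A'}}
{\vdash\triple{A}{c_1;c_2}{A'}}
\and
\Rule{Q:Loop}
{\vdash\triple{\Gamma\wedge e;Q}{c_1}{\Gamma;Q}}
{\vdash\triple{\Gamma;Q}{\kw{while}\ e\ c_1}{\Gamma\wedge\neg e;Q}}
\and
\Rule{Q:Call}
{P:((\Gamma;Q_0),(\Gamma';Q'_0))\in\Delta \\ r\in\mathbb{Q}_{\ge0}}
{\vdash\triple{\Gamma;Q_0+r}{\kw{call}\ P}{\Gamma';Q'_0+r}}
\and
\Rule{Q:Weaken}
{\Gamma\models\Gamma_0 \\ Q\succeq_\Gamma Q_0 \\
 \vdash\triple{\Gamma_0;Q_0}{c}{\Gamma'_0;Q'_0} \\
 \Gamma'_0\models\Gamma' \\ Q'_0\succeq_{\Gamma'_0}Q'}
{\vdash\triple{\Gamma;Q}{c}{\Gamma';Q'}}
\and
\Rule{Relax}
{\forall i.\ \Gamma\models\Phi_{F_i}\ge0 \\ \forall i.\ u_i\ge0 \\
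 {\textstyle Q'=Q-\sum_i u_iF_i}}
{Q\succeq_\Gamma Q'}
\and
\Rule{ValidCtx}
{\forall\,P:(A,A')\in\Delta.\ \ \Delta\vdash\triple{A}{\Decl(P)}{A'}}
{\vdash\Delta}
\end{mathpar}
\caption{The rules of Ngo, Carbonneaux, and Hoffmann. The fixed context
$\Delta$ is omitted to the left of $\vdash$. In \rul{Q:Assign}, $J$
indexes the base functions that remain in the span of $b_1,\dots,b_N$
after the substitution. In \rul{Q:Sample}, $v$ ranges over integers. In
\rul{Relax}, the $F_i$ are annotations.}
\label{fig:rules}
\end{figure*}

The rules are shown in Figure~\ref{fig:rules}. As in~\cite{NCH}, each
rule that concludes $\triple{\Gamma;Q}{c}{\Gamma';Q'}$ also has the
side conditions $Q\succeq_\Gamma0$ and $Q'\succeq_{\Gamma'}0$.

The premises of \rul{Relax} give
$\Phi_Q-\Phi_{Q'}=\sum_i u_i\Phi_{F_i}\ge0$ on $\Gamma$. Therefore
\begin{equation}
\label{eq:relax}
Q\succeq_\Gamma Q' \quad\Longrightarrow\quad \Phi_Q\ge\Phi_{Q'}\text{ on }\Gamma.
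\end{equation}
In particular, $\Phi_Q\ge0$ on $\Gamma$ for every condition
$(\Gamma;Q)$ of a derivable triple, and hence for every condition in a
valid context. Only such conditions occur below.

\section{Soundness of the analysis}
\label{sec:soundness}

A condition denotes the expectation
\[
\Tr(\Gamma;Q)(\sigma) :=
\begin{cases}
\Phi_Q(\sigma) & \text{if }\sigma\models\Gamma,\\
\infty & \text{otherwise.}
\end{cases}
\]
Because $\Phi_Q\ge0$ on $\Gamma$, this agrees with the translation
in~\cite[Section~6]{NCH}. We state the theorem of that section with its
implicit context $\Delta$ written out.

\begin{theorem}[Soundness]
\label{thm:soundness}
Let $\Delta$ be a valid context for the declaration $\Decl$. If
$\Delta\vdash\triple{\Gamma;Q}{c}{\Gamma';Q'}$, then every state
$\sigma$ satisfies
\[
\Tr(\Gamma;Q)(\sigma)\ \ge\ \ert[c,\Decl](\Tr(\Gamma';Q'))(\sigma).
\]
\end{theorem}

Fix $\Decl$ and a valid $\Delta$. The \emph{shortfall} of a condition
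$A'=(\Gamma';Q')$ against an expectation $f$ is
\[
d_{A'}(f) := \sup\bigl(\{0\}\cup\{f(\tau)-\Phi_{Q'}(\tau)\mid\tau\models\Gamma'\}\bigr).
\]
It is the least $k\in[0,\infty]$ with $f\sqsubseteq\Tr(A')+k$, and it
is monotone in $f$. We turn specifications into transformers, and
$\Delta$ into an environment, by setting
\begin{align*}
S_{A,A'}(f) &:= \Tr(A)+d_{A'}(f),\\
X_\Delta(P) &:= \textstyle\bigsqcap\,\{S_{A,A'}\mid P:(A,A')\in\Delta\}.
\end{align*}
An empty meet is the top transformer. Since the shortfall is the least
such $k$, a transformer $t$ satisfies $t\sqsubseteq S_{A,A'}$ if and
only if, for all $f\in\Exps$ and $k\in[0,\infty]$,
\begin{equation}
\label{eq:meets}
f\sqsubseteq\Tr(A')+k \quad\Longrightarrow\quad t(f)\sqsubseteq\Tr(A)+k.
\end{equation}

\begin{lemma}[Shortfall bound]
\label{lem:main}
If $\Delta\vdash\triple{A}{c}{A'}$, then
$\ert[c]_{X_\Delta}\sqsubseteq S_{A,A'}$.
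\end{lemma}

\begin{proof}
Write $E[c]$ for $\ert[c]_{X_\Delta}$, and let $A=(\Gamma;Q)$ and
$A'=(\Gamma';Q')$. We prove \eqref{eq:meets} for $t=E[c]$ by induction
on the derivation. Assume that $f\sqsubseteq\Tr(A')+k$. The conclusion
is trivial outside $\Gamma$. In the first five cases, we thus fix
$\sigma\models\Gamma$ and show that $w:=E[c](f)(\sigma)$ is at most
$\Phi_Q(\sigma)+k$.

\pcase{Skip and tick}
With $q=0$ for $\kw{skip}$, we have
$w=q+f(\sigma)\le q+(\Phi_Q(\sigma)-q)+k$.

\pcase{Abort and assert}
If $c$ is $\kw{assert}\ e$ and $e$ is true in $\sigma$, then
$w=f(\sigma)\le\Phi_Q(\sigma)+k$. Otherwise $w=0\le\Phi_Q(\sigma)+k$.

\pcase{Assignment}
The premises give
\[
\textstyle
\Phi_Q=\sum_{j\in J}q'_j\sum_i m_{ij}b_i=\sum_{j\in J}q'_j\,b_j[e/x]=\Phi_{Q'}[e/x].
\]
Since $\sigma[e/x]\models\Gamma'$, we get
$w=f(\sigma[e/x])\le\Phi_Q(\sigma)+k$.

\pcase{If and non-deterministic branching}
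We have $w=E[c_i](f)(\sigma)$, where $c_i$ is the branch that the guard
selects or that attains the maximum. The precondition of its premise
contains $\sigma$ and has the annotation $Q$, so the induction
hypothesis gives the bound.

\pcase{Probabilistic branching and sampling}
In both rules, the premises $\triple{\Gamma;Q_i}{c_i}{A'}$ come with
probabilities $p_i$ that sum to $1$, and $Q=\sum_ip_iQ_i$. By the
induction hypothesis,
\begin{align*}
w &= \textstyle\sum_i p_i\,E[c_i](f)(\sigma)\\
  &\le \textstyle\sum_i p_i\,(\Phi_{Q_i}(\sigma)+k)=\Phi_Q(\sigma)+k.
\end{align*}

\pcase{Sequence}
The hypothesis for $c_2$ gives $E[c_2](f)\sqsubseteq\Tr(A'')+k$. The
hypothesis for $c_1$, applied to this expectation, gives
$E[c_1](E[c_2](f))\sqsubseteq\Tr(A)+k$.

\pcase{Weaken}
Let $\triple{A_0}{c}{A'_0}$ be the premise. The two inclusions and
\eqref{eq:relax} give $\Tr(A')\sqsubseteq\Tr(A'_0)$ and
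$\Tr(A_0)\sqsubseteq\Tr(A)$. So $f\sqsubseteq\Tr(A'_0)+k$, and the
induction hypothesis gives
$E[c](f)\sqsubseteq\Tr(A_0)+k\sqsubseteq\Tr(A)+k$.

\pcase{Loop}
Let $I=\Tr(\Gamma;Q)+k$. The induction hypothesis, applied to $I$,
gives $E[c_1](I)\sqsubseteq\Tr(\Gamma\wedge e;Q)+k$. By assumption,
$f\sqsubseteq\Tr(\Gamma\wedge\neg e;Q)+k$. The first bound equals $I$
where $e$ is true, and the second equals $I$ where $e$ is false. Hence
\[
[e]\cdot E[c_1](I)+[\neg e]\cdot f\ \sqsubseteq\ I,
\]
and \eqref{eq:park} yields $E[c](f)\sqsubseteq I$.

\pcase{Procedure call}
Let the rule use the entry $P:(A_0,A'_0)$ and the frame $r$. Then
$f\sqsubseteq\Tr(A'_0)+(r+k)$. By definition,
$E[c]=X_\Delta(P)\sqsubseteq S_{A_0,A'_0}$. So \eqref{eq:meets}, with
the constant $r+k$, gives
$E[c](f)\sqsubseteq\Tr(A_0)+r+k=\Tr(A)+k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:soundness}]
For each entry $P:(A_0,A'_0)$ of $\Delta$, the rule \rul{ValidCtx} and
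Lemma~\ref{lem:main} give
$\ert[\Decl(P)]_{X_\Delta}\sqsubseteq S_{A_0,A'_0}$. Taking meets, we
obtain $F_\Decl(X_\Delta)\sqsubseteq X_\Delta$, so
$X_\Decl\sqsubseteq X_\Delta$ by~\eqref{eq:park}. Let $A=(\Gamma;Q)$
and $A'=(\Gamma';Q')$. Monotonicity and the lemma give
\[
\ert[c,\Decl]=\ert[c]_{X_\Decl}\sqsubseteq\ert[c]_{X_\Delta}\sqsubseteq S_{A,A'}.
\]
This is the bound announced in the introduction. Apply it to
$f=\Tr(A')$, for which the shortfall is $0$.
\end{proof}

\paragraph{Continuous environments.}
Olmedo et al.~\cite{OKKM} take fixed points among the
$\omega$-continuous transformers. The proof applies unchanged to that
definition. These transformers are closed under pointwise suprema, so
they form a complete lattice. It contains every $S_{A,A'}$ because
suprema commute, and the meet that defines $X_\Delta(P)$ can be taken
in it.

\section{Related work}
\label{sec:related}

The derivation system and Theorem~\ref{thm:soundness} are due to Ngo et
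al.~\cite{NCH}. Apart from the constant $k$, our calculations for the
rules other than \rul{Q:Call} follow theirs, including Park induction
for loops. What we change is the treatment of recursion and frames,
which is the purpose of most of their auxiliary theory. The ingredients
have precedents, but we know of no earlier proof of this theorem that
combines them.

\paragraph{Specifications as programs.}
Reading a specification as an extremal transformer goes back to
refinement calculi, notably Morgan's specification
statement~\cite{Morgan}. Hoang et al.~\cite{Hoang} give a probabilistic
version for lower bounds, which rescales the pre-expectation.
Our $S_{A,A'}$ shifts it instead. The shortfall is Lawvere's asymmetric
distance~\cite{Lawvere}, and a related adjoint of addition appears in
the runtime separation logic of Batz et al.~\cite{Batz}. In separation
logic, O'Hearn et al.~\cite{OYR} interpret a procedure by the greatest
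local relation that meets its specification, and Birkedal et
al.~\cite{BTY,BY} validate frame rules by quantifying over frames in
the semantics. Condition~\eqref{eq:meets} is such a quantification.

Schr\"oer et al.~\cite{HeyVL} encode probabilistic procedure calls by
their specifications. Their encoding tests whether the postcondition
bounds the continuation, like the first transformer in
Section~\ref{sec:overview}. That example shows why such a test alone
cannot justify \rul{Q:Call}.

\paragraph{Analysis of probabilistic programs.}
The transformer $\ert$ was introduced by Kaminski et al.~\cite{KKMO}
and extended to recursion by Olmedo et al.~\cite{OKKM}, whose
development rests on continuous environments and finite
approximations. The closest later work is that of Avanzini, Moser, and
Schaper~\cite{AMS}. Using laws of expectation transformers on
$\omega$-cpos and Park's theorem, they bound a recursive procedure by a
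family of pre- and post-expectations indexed by logical variables. Our
$k$ plays the part of such a variable. However, their constraints
verify the whole family, whereas \rul{ValidCtx} verifies only the
member $k=0$. Lemma~\ref{lem:main} obtains the other members within the
same induction that checks the rules.

\paragraph{Operational soundness proofs.}
Wang, Hoffmann, and Reps~\cite{WHR} justify a similar logic with a
Markov chain on infinite traces and optional stopping. They cover
continuous distributions and negative costs, but their language has no
non-deterministic choice. Wang, Kahn, and Hoffmann~\cite{WKH} treat a
functional language with a semantics based on distributions.
Tachis~\cite{Tachis} and the framework of Lohse et al.~\cite{pRA}
represent expected cost by credits in separation logic, where one
builds a model, validates the rules, and proves an adequacy theorem.
These developments handle features that ours does not. For
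Theorem~\ref{thm:soundness}, our proof needs no space of traces, no
model of resources, and no passage to a limit.

\section{Conclusion}

We have proved the soundness theorem of the expected potential method
from the Knaster--Tarski theorem, monotonicity, and one induction on
derivations. Once a specification charges for the shortfall of its
postcondition, a valid context is a pre-fixed point of the procedure
declarations, just as a loop invariant is a pre-fixed point of the
loop.

\begin{thebibliography}{99}

\bibitem{AMS}
M.~Avanzini, G.~Moser, and M.~Schaper.
Automated expected value analysis of recursive programs.
\emph{PLDI}, 2023. arXiv:2304.01284.

\bibitem{ASM}
M.~Avanzini, M.~Schaper, and G.~Moser.
Modular runtime complexity analysis of probabilistic while programs.
arXiv:1908.11343, 2019.

\bibitem{Batz}
K.~Batz, B.~L. Kaminski, J.-P. Katoen, C.~Matheja, and L.~Verscht.
A calculus for amortized expected runtimes.
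\emph{POPL}, 2023. arXiv:2211.12923.

\bibitem{BTY}
L.~Birkedal, N.~Torp-Smith, and H.~Yang.
Semantics of separation-logic typing and higher-order frame rules.
\emph{LICS}, 2005.

\bibitem{BY}
L.~Birkedal and H.~Yang.
Relational parametricity and separation logic.
\emph{FoSSaCS}, 2007.

\bibitem{CHS}
Q.~Carbonneaux, J.~Hoffmann, and Z.~Shao.
Compositional certified resource bounds.
\emph{PLDI}, 2015.

\bibitem{Tachis}
P.~G. Haselwarter, K.~H. Li, M.~de~Medeiros, S.~O. Gregersen,
A.~Aguirre, J.~Tassarotti, and L.~Birkedal.
Tachis: Higher-order separation logic with credits for expected costs.
\emph{OOPSLA}, 2024.

\bibitem{Hoang}
T.~S. Hoang, Z.~Jin, K.~Robinson, A.~McIver, and C.~Morgan.
Development via refinement in probabilistic B: Foundation and case study.
\emph{ZB 2005}, LNCS 3455, 355--373.

\bibitem{HJ}
M.~Hofmann and S.~Jost.
Static prediction of heap space usage for first-order functional programs.
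\emph{POPL}, 2003.

\bibitem{KKMO}
B.~L. Kaminski, J.-P. Katoen, C.~Matheja, and F.~Olmedo.
Weakest precondition reasoning for expected run-times of probabilistic programs.
\emph{ESOP}, 2016. arXiv:1601.01001.

\bibitem{Lawvere}
F.~W. Lawvere.
Metric spaces, generalized logic, and closed categories.
\emph{Rend. Sem. Mat. Fis. Milano} 43:135--166, 1973.

\bibitem{pRA}
J.~Lohse, P.~Liu, D.~Dreyer, D.~Garg, and E.~D'Osualdo.
Probabilistic resource algebras.
arXiv:2612.44765.

\bibitem{Morgan}
C.~Morgan.
The specification statement.
\emph{ACM TOPLAS} 10(3):403--419, 1988.

\bibitem{NCH}
V.~C. Ngo, Q.~Carbonneaux, and J.~Hoffmann.
Bounded expectations: Resource analysis for probabilistic programs.
\emph{PLDI}, 2018. Section numbers refer to arXiv:1711.08847.

\bibitem{OYR}
P.~W. O'Hearn, H.~Yang, and J.~C. Reynolds.
Separation and information hiding.
\emph{POPL}, 2004.

\bibitem{OKKM}
F.~Olmedo, B.~L. Kaminski, J.-P. Katoen, and C.~Matheja.
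Reasoning about recursive probabilistic programs.
\emph{LICS}, 2016. arXiv:1603.02922.

\bibitem{Park}
D.~Park.
Fixpoint induction and proofs of program properties.
\emph{Machine Intelligence} 5:59--78, 1969.

\bibitem{HeyVL}
P.~Schr\"oer, K.~Batz, B.~L. Kaminski, J.-P. Katoen, and C.~Matheja.
A deductive verification infrastructure for probabilistic programs.
\emph{OOPSLA}, 2023. arXiv:2309.07781.

\bibitem{Tarski}
A.~Tarski.
A lattice-theoretical fixpoint theorem and its applications.
\emph{Pacific J. Math.} 5(2):285--309, 1955.

\bibitem{WHR}
D.~Wang, J.~Hoffmann, and T.~Reps.
Expected-cost analysis for probabilistic programs and semantics-level
adaption of optional stopping theorems.
arXiv:2103.16105, 2021.

\bibitem{WKH}
D.~Wang, D.~M. Kahn, and J.~Hoffmann.
Raising expectations: Automating expected cost analysis with types.
\emph{ICFP}, 2020. arXiv:2006.14010.

\end{thebibliography}

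\appendix

\section{Operational cost semantics}
\label{app:operational}

Theorem~\ref{thm:soundness} does not depend on this appendix. For
completeness, we recall the standard argument that turns a bound on
$\ert$ into a bound on executions (compare~\cite{ASM}).

\paragraph{Transitions.}
Fix $f\in\Exps$. We use a Markov decision process whose configurations
are an absorbing state $\kw{halt}$ and the pairs $(K,\sigma)$, where
$K$ is a list of pending commands. If $K$ is empty, the process
collects the reward $f(\sigma)$ and halts. Otherwise it acts on the
head $c$ of $K$.
\begin{itemize}
\item An $\kw{abort}$ or a failing assertion halts.
\item A $\kw{skip}$, a tick, a successful assertion, an assignment, or
  a sampling is removed, and its update, if any, is applied to
  $\sigma$. The command $\kw{tick}(q)$ collects the reward $q$.
\item A branching command is replaced by the branch that the guard, the
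  coin, or the scheduler selects.
\item A sequence $c_1;c_2$ is replaced by the two entries $c_1,c_2$,
  and $\kw{call}\ P$ is replaced by $\Decl(P)$.
\item A loop $c=\kw{while}\ e\ c_1$ is replaced by $c_1,c$ if $e$ is
  true and is removed otherwise.
\end{itemize}
All other rewards are $0$.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:soundness}, let
$f=\Tr(\Gamma';Q')$ and $\sigma\models\Gamma$. For every scheduler, the
expected total reward from $(c,\sigma)$, including the reward of
non-terminating runs, is at most $\Phi_Q(\sigma)$.
\end{corollary}

\begin{proof}
Define $V(\kw{halt})=0$ and, for $K=c_1,\dots,c_m$,
\[
V(K,\tau)=\bigl(\ert[c_1,\Decl]\circ\dots\circ\ert[c_m,\Decl]\bigr)(f)(\tau).
\]
For any step from a configuration $s$, the reward plus the expected
value of $V$ at the successor is at most $V(s)$. Indeed, for a
non-deterministic choice $V(s)$ is the maximum over the two successors.
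In all other cases equality holds by Table~\ref{tab:ert} and the
fixed-point equations for loops and for $X_\Decl$. By induction on $n$,
the expected reward of the first $n$ steps plus the expected value of
$V$ after them is at most $V(c,\sigma)$. Theorem~\ref{thm:soundness}
gives $V(c,\sigma)\le\Phi_Q(\sigma)$. Since $V\ge0$, the claim follows
by monotone convergence.
\end{proof}

In~\cite[Appendix~A]{NCH}, the expected reward is instead defined to be
$\infty$ unless the program terminates almost surely under all
schedulers. With that convention the corollary needs this termination
as a hypothesis, because $\kw{while}\ 1\ \kw{skip}$ has the derivable
bound $0$.

\end{document}
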